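# Quasi-likelihood estimation in partial linear models with an arbitrary bounded nonparametric component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y\in[0,1]$ have conditional mean $F(\theta X+m(Z))$. Here $\theta>0$, the covariate $X\in[-1,1]$ has a known conditional density bounded away from zero, and $m$ is any measurable function with $|m|\le B$. We find the minimax exponent for estimating $\theta$ for every symmetric link of Thorin class whose characteristic function has an exponential decay rate $b\in(0,\infty]$. This covers the logit, probit, Cauchy and all Student links. Except for the probit, the rate is $n^{-\omega/2+o(1)}$, where $\omega\in(0,1)$ is explicit and depends only on $\theta/b$ and $B/b$. For the probit it is $\log\log n/\log n$. A penalized quasi-likelihood estimator attains these rates. We also find the rates when the design density is known only approximately.

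## 1. Introduction

Suppose we observe $n$ independent copies of $(Y,X,Z)\in[0,1]\times[-1,1]\times[0,1]^d$, with

$$E(Y\mid X,Z)=F(\theta X+m(Z))\tag{1.1}$$

and $F$ a known distribution function. Mammen and van de Geer (1997) proved that the penalized quasi-likelihood estimator of $\theta$ is asymptotically normal when $m$ lies in a Sobolev class. Following Rice (1986), they asked how the need for smoothness is shared between $m$ and the design, and showed that little is required of the design.

We study the opposite end of this trade-off. The law of $X$ given $Z$ is known, as in a randomized dose experiment, or has been estimated. Of $m$ we assume only $|m|\le B$, so $m$ has no uniformly consistent estimator.

For the identity link this causes no difficulty. For a nonlinear link, ignoring $m$ biases the estimated slope even under randomization [Gail, Wieand and Piantadosi (1984)]. Averaging over $Z$ gives

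$$\mu_{\theta,G}(x)=\int F(\theta x-s)\,dG(s),$$

where $G$ is the law of $-m(Z)$. We fit this function. Let $p_*(x|z)$ be the working design density, and let

$$Q(y;\mu)=\int_{1/2}^\mu\frac{y-s}{V(s)}\,ds,\qquad J(G)=\max\{|s|:s\in\operatorname{supp}G\}.$$

Given a compact interval $\Theta\subset(0,\infty)$ and any bound $\bar B\ge B$, define

$$(\hat\theta_n,\hat G_n)\in\arg\max_{\theta\in\Theta,\ J(G)\le\bar B}\left[\frac1n\sum_{i=1}^n\frac{Q(Y_i;\mu_{\theta,G}(X_i))}{p_*(X_i|Z_i)}-\lambda_n^2J(G)\right].\tag{1.2}$$

Our links are those of condition (A1) below. Their characteristic functions decay exponentially at a rate $b\in(0,\infty]$. For $A,B>0$ put

$$h(A,B)=\int_A^\infty\frac{dx}{2\sqrt{(\cosh x-\cosh A)(\cosh x+\cosh B)}},\qquad \omega_\pi(A,B)=\frac{h(B,A)}{h(A,B)+h(B,A)},$$

$$\omega_b(A,B)=\omega_\pi(\pi A/b,\ \pi B/b),\qquad\omega_\infty(A,B)=\tfrac12.\tag{1.3}$$

We show that, with known design and any nonnormal link satisfying (A1), the local minimax rate is $n^{-\omega_b(\theta,B)/2+o(1)}$, and that (1.2) attains it. So the rate is polynomial without any smoothness of $m$, whatever the dimension of $Z$. The exponent depends on the link only through $b$.

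EXAMPLE 1. The logit link has $b=\pi$.

EXAMPLE 2. The Student link with $r$ degrees of freedom has $b=\sqrt r$. Symmetric stable links of index between 1 and 2 have $b=\infty$.

EXAMPLE 3. The probit link is, up to scale, the only exception in the class. Its rate is $\log\log n/\log n$.

Earlier methods for (1.1) rely on information about $m$. The doubly robust estimators for the logit link of Tchetgen Tchetgen, Robins and Rotnitzky (2010) and Tan (2019) need a model for $m$, or for the behavior of $X$ given $Z$ and $Y=0$, which itself depends on $m$. Higher order orthogonalization [Bonhomme, Jochmans and Weidner (2024); Jin, Mackey and Syrgkanis (2025)] permits slowly converging nuisance estimates. The latter paper finds a different Gaussian obstruction, in the law of $X$ under the identity link.

The closest work concerns mixtures. Follmann and Lambert (1989) fitted logistic regressions with a nonparametric random intercept, and (1.2) is a weighted, penalized version of their estimator. Ishwaran (1999) showed that the rate $n^{-1/2}$ is unattainable in many semiparametric mixtures. Butucea and Matias (2005) obtained logarithmic rates for the noise scale in convolution models observed on the whole line. Here the mixing law has bounded support, and the mixture is seen only on an interval.

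Harmonic measure is known to govern the stability of analytic continuation [see Trefethen (2020)], and $\omega_b$ is a harmonic measure on the cylinder $\mathbf C/2bi\mathbf Z$. A general link is not periodic, however, so it does not live on this cylinder. The main work is to show that the cylinder nevertheless gives the right exponent.

Section 2 contains the assumptions. Section 3 states the rates and reduces them to an analytic theorem, which is proved in Sections 4 and 5. Section 6 treats Examples 1 and 2, and Section 7 treats Example 3.

## 2. Assumptions, notation and technical tools

### 2.1. Assumptions

**(A1)** The characteristic function of $F$ is $\varphi=e^{-\Psi}$, where

$$\Psi(\tau)=\frac{\sigma^2\tau^2}2+\int_{(0,\infty)}\log(1+\tau^2/a^2)\,U(da)<\infty$$

for some $\sigma\ge0$ and some measure $U\ge0$. The limit $b=\lim_{\tau\to\infty}\Psi(\tau)/\tau$ exists in $(0,\infty]$.

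The representation defines the symmetric Thorin class. It consists of the normal variance mixtures whose mixing law is a generalized gamma convolution [Bondesson (1992)]. The link is normal if and only if $U=0$.

**(A2)** The known conditional density $p_*$, which may depend on $n$, is bounded below by a positive constant. The true conditional density $p$ of $X$ given $Z$ satisfies

$$E\int_{-1}^1|p(x|Z)-p_*(x|Z)|\,dx\le e_n$$

for a given sequence $e_n\to0$. A known design corresponds to $e_n=0$. The law of $Z$ is arbitrary.

**(A3)** The function $V$ is positive and real analytic on $(0,1)$. The smoothing parameter is $\lambda_n=\delta_n\log^2(1/\delta_n)$, where

$$\delta_n=n^{-1/2}+e_n.$$

Fix $\theta_0$ in the interior of $\Theta$ and $0<B\le\bar B$. A sequence of laws $P_n$ is *admissible* if it satisfies (1.1) and (A2), with slopes $\theta_n\to\theta_0$ and measurable functions $|m_n|\le B$.

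### 2.2. Notation

Write $f=F'$, $F_t(\xi)=F(e^{-t}\xi)$ and $f_t=F_t'$. For a real signed measure $\kappa$, let $\|\kappa\|$ be its total variation and $\hat\kappa(\tau)=\int e^{i\tau s}d\kappa(s)$. Define

$$S(t;A,B)=\min_{G,G_1}\ \sup_{|\xi|\le A}|F*G(\xi)-F_t*G_1(\xi)|,$$

where $G$ and $G_1$ range over the probability measures on $[-B,B]$.

The analytic arguments concern sequences indexed by a parameter $\ell\to\infty$, which we suppress. We write $\alpha\preceq\beta$ if, for every $\varepsilon>0$, we have $\alpha\le e^{\varepsilon\ell}\beta$ for all large $\ell$, uniformly over the indicated arguments. Positive constants $c,C$ may change from line to line.

### 2.3. Technical tools

We use two standard facts, in which $I$ is a compact interval and $\rho>0$.

**(T1)** If $\sup_I|u^{(j)}|\le C_je^{C\ell}$ for all $j$ and $\int_I|u|\preceq e^{-\rho\ell}$, then $\sup_I|u^{(j)}|\preceq e^{-\rho\ell}$ for each $j$.

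This is the interpolation inequality $\|u^{(j)}\|_\infty\le C\|u\|_1^{1-\vartheta}\|u\|_{C^p}^{\vartheta}$, with $\vartheta=(j+1)/(p+1)$ and $p$ large.

**(T2)** If $u$ is entire, $|u|\preceq1$ on each compact set and $\sup_I|u|\preceq e^{-\rho\ell}$, then $|u|\preceq e^{-\rho\ell}$ on each compact set.

This follows from the two-constants theorem, that is, the maximum principle for $\log|u|$. Indeed, the harmonic measure of $I$ in a disc tends to 1 as the disc grows.

Under (A1), $f$ is analytic in $|\operatorname{Im}\xi|<b$ and bounded on closed substrips. Also $\int(1\wedge a^{-2})\,dU<\infty$. Put

$$\psi(\tau)=\tau\Psi'(\tau)=\sigma^2\tau^2+\int\frac{2\tau^2}{\tau^2+a^2}\,U(da).$$

Then $\psi(\tau)\le C(1+\tau^2)$, and $\psi(\tau)\le\psi(e^s\tau)\le e^{2s}\psi(\tau)$ for $s\ge0$. Since $\Psi(e^t\tau)-\Psi(\tau)=\int_0^t\psi(e^s\tau)\,ds$, we have for $0<t\le1$

$$0\le\frac{\varphi(\tau)-\varphi(e^t\tau)}{t\varphi(\tau)}\le C(1+\tau^2),\qquad\frac{\varphi(\tau)-\varphi(e^t\tau)}{t\varphi(\tau)}=\psi(\tau)+O\big(t(1+\tau^2)^2\big).\tag{2.1}$$

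LEMMA 2.1. *Assume* (A1). *If $G,G_1$ are probability measures, $t>0$ and $F*G=F_t*G_1$ on an interval, then $G$ has unbounded support.*

PROOF. By analyticity the identity holds on $\mathbf R$, so $\hat G(\tau)=\hat G_1(\tau)\varphi(e^t\tau)/\varphi(\tau)$. We have $\tau^2/(\tau^2+a^2)=\int(1-\cos\tau s)\frac a2e^{-a|s|}ds$. Hence the last ratio is the characteristic function of a nondegenerate infinitely divisible law. Such a law has unbounded support. □

The proof also shows why $m$ must be bounded. If $G$ is unrestricted, any increase of the slope can be offset exactly by a change of $G$.

## 3. Rates of convergence

THEOREM 3.1. *Assume* (A1)–(A3) *with $U\ne0$, and let $\omega=\omega_b(\theta_0,B)$.*

(i) *For every $\rho<\omega$ and every admissible sequence, $\hat\theta_n-\theta_n=O_P(\delta_n^\rho)$.*

(ii) *For every $\rho>\omega$ and all estimators $T_n$, there is an admissible sequence with binary $Y$ such that*

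$$\liminf_{n\to\infty}P_n(|T_n-\theta_n|\ge\delta_n^\rho)\ge\tfrac12.$$

As in Donoho and Liu (1991), the rate comes from a modulus of continuity.

THEOREM 3.2. *Assume* (A1) *with $U\ne0$. For all $A,B>0$,*

$$S(t;A,B)=t^{1/\omega_b(A,B)+o(1)}\qquad\text{as }t\downarrow0.$$

*The same holds if $G_1$ is fixed to be uniform on $[-B,B]$.*

The next two lemmas carry out the reduction. Both allow $U=0$.

LEMMA 3.3. *Assume* (A1)–(A3), *and put $\hat t=|\log(\hat\theta_n/\theta_n)|$. Along an admissible sequence, $\hat t=o_P(1)$, and for each $0<r<\theta_0$,*

$$S(\hat t;\theta_0-r,B+r)=O_P\big(\delta_n\log^3(1/\delta_n)\big).$$

PROOF. Write $\delta=\delta_n$ and $w_i=1/p_*(X_i|Z_i)$. Let $\mu=\mu_{\theta_n,G_n}$, where $G_n$ is the law of $-m_n(Z)$. For a candidate $\mu'$ in (1.2), put $\Delta=\int_\mu^{\mu'}ds/V(s)$. All candidates take values in one compact subset of $(0,1)$. So, as in Lemma 3.1 of Mammen and van de Geer (1997),

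$$Q(y;\mu')-Q(y;\mu)\le(y-\mu)\Delta-c\Delta^2.$$

The functions $\Delta$ are analytic and uniformly bounded on a fixed complex neighborhood of $[-1,1]$. Each is therefore uniformly within $\delta^2$ of a polynomial of degree $D=\lceil C\log(1/\delta)\rceil$.

By (A2), for any bounded $\chi$, the variables

$$\frac1n\sum w_i\chi(X_i)-\int_{-1}^1\chi,\qquad\frac1n\sum w_i(Y_i-\mu(X_i))\chi(X_i)$$

have root mean square at most $C\delta\|\chi\|_\infty$. Apply this to the orthonormal Legendre polynomials of degree at most $D$, which are $O(\sqrt D)$, and to their products. The weighted empirical Gram matrix is within $O_P(D^2\delta)$ of the identity, and the score vector has length $O_P(D\delta)$. Comparing the criterion at the estimator and at $(\theta_n,G_n)$ gives

$$c\|\hat\Delta\|_2^2+\lambda_n^2J(\hat G_n)\le\lambda_n^2B+O_P(D\delta)\|\hat\Delta\|_2+O_P(\delta^2).$$

Since $D\delta=o(\lambda_n)$, we obtain $J(\hat G_n)\le B+o_P(1)$ and $\|\hat\Delta\|_2=O_P(\lambda_n)$. The polynomial approximation then gives $\|\mu_{\hat\theta_n,\hat G_n}-\mu\|_\infty=O_P(D\lambda_n)$.

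Compactness and Lemma 2.1 imply $\hat t=o_P(1)$. In the variable $\xi=(\hat\theta_n\vee\theta_n)x$, the two regression functions are $F*G$ and $F_{\hat t}*G_1$. With probability tending to 1, both $G$ and $G_1$ are supported in $[-B-r,B+r]$, and the range of $\xi$ contains $[-\theta_0+r,\theta_0-r]$. □

The second lemma uses random step functions, a device found in Robins and Ritov (1997).

LEMMA 3.4. *Assume* (A1). *Let $t=t_n\to0$ be positive, let $G=G_n$ be supported in $[-B,B]$, and let $G_1$ be uniform on $[-B,B]$ or on $[-B/2,B/2]$. Suppose that*

$$\sup_{|\xi|\le\theta_0}|F*G-F_t*G_1|=o(\delta_n).$$

*Then for all estimators $T_n$ there is an admissible sequence with binary $Y$ such that $\liminf P_n(|T_n-\theta_n|\ge\theta_0t/3)\ge1/2$.*

PROOF. Put $\theta_1=e^{-t}\theta_0$, and let $G'$ be the image of $G_1$ under multiplication by $e^{-t}$. Then $\mu_{\theta_0,G}-\mu_{\theta_1,G'}$ is uniformly $o(\delta_n)$. Split it proportionally as $\Delta_1+\Delta_2$, with $\Delta_1=o(1)e_n$ and $\Delta_2=o(n^{-1/2})$. For $W\sim G'$, put

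$$\beta(x)=\Delta_1(x)/\operatorname{cov}\big(W,F(\theta_1x-W)\big).$$

The covariance stays away from zero because $F$ is strictly increasing.

Divide $[0,1]^d$ into $L$ cells of equal volume, and define two priors.

- Under the first, the slope is $\theta_0$, the function $-m$ takes independent values with law $G$ on the cells, and $(X,Z)$ has density $p_*(x|z)$.
- Under the second, the slope is $\theta_1$, the values have law $G'$, and $(X,Z)$ has density proportional to $p_*(x|z)(1-\beta(x)m(z))$.

Both satisfy (A2) for large $n$. Let $L\to\infty$ with $n$ fixed. The normalizing constant tends to 1 in probability, and the chance that two observations share a cell tends to 0. So each mixture converges in total variation to the law of an i.i.d. sample with design density $p_*(x|z)$. The two limiting success probabilities are $\mu_{\theta_0,G}(X)$ and

$$\mu_{\theta_1,G'}(X)+\Delta_1(X)=\mu_{\theta_0,G}(X)-\Delta_2(X).$$

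Their squared Hellinger distance is $o(1/n)$ per observation. For $L=L_n$ large enough, the total variation distance between the mixtures therefore tends to 0. Since $\theta_0-\theta_1>2\theta_0t/3$ eventually, the claim follows. □

PROOF OF THEOREM 3.1. Part (i) follows from Lemma 3.3, Theorem 3.2 and the continuity of $\omega_b$. For (ii), take $t=\delta_n^{\rho'}$ with $\omega<\rho'<\rho$. Theorem 3.2 supplies the measures needed in Lemma 3.4. □

REMARK 3.1. Suppose $p_*$ is estimated from a separate sample at a polynomial rate in $L_1$, and is kept away from zero. Then (i) gives a polynomial rate for $\theta$. In this sense smoothness of the design can replace all smoothness of $m$. The lower bound (ii) refers to the whole neighborhood (A2), and not to a smoothness class of designs.

## 4. A two-constants inequality without periodicity

In this section (A1) holds with $b<\infty$. Rescaling $\xi$ by $\pi/b$, we take $b=\pi$. Write $\xi=x+iy$. We compare $f$ with the logistic density $f_0(\xi)=1/(4\cosh^2(\xi/2))$, whose Fourier transform is $\varphi_0(\tau)=\pi\tau/\sinh\pi\tau$.

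The map $\xi\mapsto e^{-\xi}$ identifies the cylinder $\mathbf C/2\pi i\mathbf Z$, with $\pm\infty$ added, with the Riemann sphere. Let $E=[-A,A]$ and $\Sigma=[-B,B]+\pi i$. If $\kappa$ is supported in $[-B,B]$, then $f_0*\kappa$ is analytic on the sphere off $\Sigma$. Define

$$H(\xi)=H_{A,B}(\xi)=-\operatorname{Re}\int_\xi^{+\infty}\frac{d\zeta}{2\sqrt{(\cosh\zeta-\cosh A)(\cosh\zeta+\cosh B)}},$$

where the root is cut along $E\cup\Sigma$ and is asymptotic to $\cosh\zeta$ at $+\infty$.

The integrand is purely imaginary along the cuts. So $H$ is single-valued and continuous on the sphere, and harmonic without critical points off the cuts. Its boundary values are

$$H=-h(A,B)\ \text{ on }E,\qquad H=h(B,A)\ \text{ on }\Sigma.$$

By uniqueness for the Dirichlet problem, $H$ is even in $x$ and in $y$. Thus $\omega_\pi(A,B)$ is the harmonic measure of $E$ seen from $\pm\infty$. The formula also gives

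$$H(x+iy)=-e^{-|x|}\cos y+O(e^{-2|x|}),\qquad H(x)\le-ce^{-|x|},\qquad H(x+\pi i)>0.\tag{4.1}$$

For $0<y<\pi$ the expression under the root is never a nonnegative real number, and hence $\partial H/\partial y>0$ there. It follows that, apart from $\pm\infty$,

$$\{H\le0\}=\{|y|\le\gamma(x)\},$$

where $\gamma$ is Lipschitz and $0<\inf\gamma\le\sup\gamma<\pi$. We call a set of this form a *band*. For small $\varepsilon,y_0>0$, the set $\{H\le-\varepsilon\}\cup\{|y|\le y_0\}$ is also a band.

The first lemma is a simple version of the multiplier theorems on Lipschitz curves of McIntosh and Qian (1991).

LEMMA 4.1. *Let $\|\kappa\|\le e^{C\ell}$, $\rho\in\mathbf R$ and $r>0$. If one of $|f*\kappa|$ and $|f_0*\kappa|$ is $\preceq e^{\rho\ell}$ on a band $\{|y|\le\gamma(x)\}$, then the other is $\preceq e^{\rho\ell}$ on $\{|y|\le\gamma(x)-r\}$.*

PROOF. The function $\Psi$ is analytic in $\operatorname{Re}\tau>0$. In each sector $|\arg\tau|\le\chi<\pi/2$ it satisfies $|\Psi(\tau)|\le C\Psi(|\tau|)$. By Vitali's theorem, $\Psi(R\tau)/R\to\pi\tau$ locally uniformly as $R\to\infty$. So in each such sector, $\varphi/\varphi_0$ and $\varphi_0/\varphi$ are $O(e^{\varepsilon|\tau|})$ for every $\varepsilon>0$.

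Let $u$ be the given function, and let $M$ be the ratio for which the other function has Fourier transform $M\hat u$. For $\operatorname{Im}z<0$, put

$$k(z)=\frac1{2\pi}\int_0^\infty M(\tau)e^{-i\tau z}d\tau.$$

Rotate the ray of integration to the angle $-\frac12\arg(iz)$. This continues $k$ to $\mathbf C\setminus i[0,\infty)$. It also gives $|k(z)|\le C/|z|$ away from $0$ and outside any cone around $i[0,\infty)$.

Let $\Gamma$ be the upper boundary of the band. For real $\xi$, Plancherel's theorem on a horizontal line above $\xi$, followed by deformation of that line to $\Gamma$, yields

$$\frac1{2\pi}\int_0^\infty M(\tau)\hat u(\tau)e^{-i\tau\xi}d\tau=\int_\Gamma k(\xi-\zeta)u(\zeta)\,d\zeta.$$

Both sides are analytic in the interior of the band, so they agree there. For $|y|\le\gamma(x)-r$, the Lipschitz property gives $|k(\xi-\zeta)|\le C/(1+|x-\operatorname{Re}\zeta|)$. By Hölder's inequality, for $2<p<\infty$ the right side is at most

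$$C_p\|u\|_{L_\infty(\Gamma)}^{1-2/p}\|u\|_{L_2(\Gamma)}^{2/p}.$$

Plancherel's theorem and the submean inequality give $\|u\|_{L_2(\Gamma)}\le C\|\kappa\|$. Now take $p$ large. Negative frequencies are treated in the same way, using the lower boundary. □

DEFINITION. Let $k>0$. A sequence of measures $\kappa$ has *growth order* $k$ if, for some $A,B$, it is supported in $[-B,B]$ and $|f_0*\kappa|\preceq e^{k\varepsilon\ell}$ on $\{H_{A,B}\le\varepsilon\}$ for each $0<\varepsilon<h(B,A)$. A sequence of functions $v$, analytic in $|y|<\pi$, has *decay order* $k$ if, for some $A,B$, we have $|v|\preceq e^{k\ell H_{A,B}}$ on $\{H_{A,B}\le0\}$.

The two orders can be compared even when they refer to different pairs $(A,B)$, because the leading term in (4.1) is the same for all pairs. Let $K_\Lambda$ be the centered normal density with variance $\Lambda/\ell$.

LEMMA 4.2. *Let $\kappa$ have growth order $k_0$, and let $v$ have decay order $k_1>k_0$. Let $\sup_{\mathbf R}|g|\preceq e^{-c_0\ell}$ for some $c_0>0$. For every sufficiently large $\Lambda$ there is $c>0$ with*

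$$\Big|\int K_\Lambda*(v+g)\,d\kappa\Big|\preceq e^{-c\ell}.$$

PROOF. Let $H$ belong to $v$ and $\tilde H$ to $\kappa$. Choose $0<\beta<1$ and $k$ with $k_0<k<k_1e^{-\beta}$, and put $\varepsilon=\beta^2/(2k_1\Lambda)$. The set

$$\mathcal C=\{\zeta:\ |\operatorname{Im}\zeta|<\pi,\ \tilde H(\zeta+\pi i)=\varepsilon\}$$

is a Jordan curve around the support of $\kappa$. We claim that

$$|K_\Lambda*v|\preceq e^{-k\varepsilon\ell}\quad\text{on }\mathcal C.\tag{4.2}$$

Let $\zeta=x+iy\in\mathcal C$, say with $x\ge0$. Let $L$ be a large constant, chosen before $\Lambda$.

Suppose first that $e^{-x}>L\varepsilon$. We integrate $K_\Lambda(\zeta-s)v(s)$ over real $s$. On $|s-x|>4$ we have $|v|\preceq1$. Since $16-\pi^2>\beta^2$, the modulus of the kernel has integral $\preceq e^{-k_1\varepsilon\ell}$ there. On $|s-x|\le4$, (4.1) gives $H(s)\le-ce^{-4}L\varepsilon$, and the modulus of the kernel has integral at most $\exp(\pi^2k_1\varepsilon\ell/\beta^2)$. So (4.2) holds once $ce^{-4}L\ge1+\pi^2/\beta^2$.

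Now suppose that $e^{-x}\le L\varepsilon$. By (4.1), $e^{-x}\cos y=\varepsilon+O(\varepsilon^2)$. For $|s|\le4$, $|y'|\le|y|$ and large $\Lambda$, this implies

$$H(x+s+iy')\le-e^{-s}\varepsilon+O(\varepsilon^2)<0.$$

Replace the segment $[x-4,x+4]$ of the path of integration by the other three sides of the rectangle of height $y$. On the horizontal side, within distance $\beta$ of $\zeta$, we have $|v|\preceq e^{-k\varepsilon\ell}$ and the kernel has mass at most 1. On the rest of the path $|v|\preceq1$, and the modulus of the kernel has integral $\preceq e^{-k_1\varepsilon\ell}$. This proves (4.2).

On $\mathcal C$ we also have $|K_\Lambda*g|\preceq\exp(\pi^2\ell/(2\Lambda)-c_0\ell)$. So (4.2) holds for $v+g$ when $\Lambda$ is large.

Let $W$ be the primitive of the entire function $K_\Lambda*(v+g)$ that vanishes at a fixed point of $\mathcal C$. The function $f_0(z+\pi i)+z^{-2}$ is analytic in $|\operatorname{Im}z|<2\pi$, so

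$$\int W'\,d\kappa=-\frac1{2\pi i}\oint_{\mathcal C}W(\zeta)\,(f_0*\kappa)(\zeta+\pi i)\,d\zeta.$$

The modulus of the right side is $\preceq e^{-(k-k_0)\varepsilon\ell}$. □

We now come to the main inequality. The positivity of $\varphi$ takes the place of periodicity.

LEMMA 4.3. *Let $H=H_{A,B}$ and $0<k_0\le k_1$. Let $\kappa$ be supported in $[-B,B]$, let $g$ be analytic in $|y|<\pi$, and put $v=f*\kappa-g$. Suppose that*

$$\|\kappa\|\preceq e^{k_0h(B,A)\ell},\qquad\sup_{[-A,A]}|v|\preceq e^{-k_1h(A,B)\ell},\qquad\sup_{\{H\le0\}}|g|\preceq1.$$

*Then $\kappa$ has growth order $k_0$ and $v$ has decay order $k_1$. Moreover, with $y_1=\inf\gamma$,*

$$\varphi(\tau)|\hat\kappa(\tau)|\preceq e^{-y_1|\tau|/2},\qquad\tau\in\mathbf R.\tag{4.3}$$

PROOF. Put $u=f_0*\kappa$ and $N=\sup_{\{H\le0\}}|u|$.

*Step 1: the conclusions hold if $N\preceq1$.* On a level curve of $H$ close to $\Sigma$ we have $|u|\le C\|\kappa\|$. Apply the maximum principle between this curve and $\{H=0\}$, and let the level tend to $h(B,A)$. This gives growth order $k_0$.

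For each $\varepsilon>0$, the set $\{H\le\varepsilon\}$ contains a band $\{|y|\le\gamma(x)+r\}$. Applying Lemma 4.1 and letting $\varepsilon\to0$, we get $|f*\kappa|\preceq1$, and hence $|v|\preceq1$, on $\{H\le0\}$. The function $\log|v|-k_1\ell H$ is subharmonic and bounded above on $\{H<0\}\setminus E$. The maximum principle now gives decay order $k_1$.

On the lines $y=\pm y_1$ we have both $|u|\preceq1$ and $|u|\le C\|\kappa\|e^{-|x|}$. So the $L_1$ norm of $u$ on these lines is $\preceq1$. Shifting the Fourier integral gives $\varphi_0|\hat\kappa|\preceq e^{-y_1|\tau|}$, which implies (4.3).

*Step 2: $N\preceq1$.* Otherwise $N\ge e^{c_0\ell}$ along a subsequence, for some $c_0>0$. Divide $\kappa$ and $g$ by $N$. Now $N=1$ and $|g|\preceq e^{-c_0\ell}$ on $\{H\le0\}$. The hypotheses hold with a smaller $k_0$, so we may take $k_0<k_1$. Step 1 and Lemma 4.2 give

$$\frac1{2\pi}\int|\hat\kappa|^2\varphi\,e^{-\Lambda\tau^2/(2\ell)}d\tau=\int K_\Lambda*f*\kappa\,d\kappa\preceq e^{-c\ell}.$$

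Split the inversion integral for $f*\kappa$ at $|\tau|=c_1\ell$, with $c_1$ small. Use the last display and the Cauchy–Schwarz inequality for the low frequencies, and (4.3) for the high ones. We obtain $|f*\kappa|\preceq e^{-c\ell}$ on $|y|\le y_1/4$.

Since $f*\kappa=v+g$, it follows that for small $\varepsilon>0$,

$$|f*\kappa|\preceq e^{-k_1\varepsilon\ell}\quad\text{on the band }\{H\le-\varepsilon\}\cup\{|y|\le y_1/4\}.$$

Choose $\varepsilon'>\varepsilon$ with $k_0\varepsilon'<k_1\varepsilon$. By Lemma 4.1, $|u|\preceq e^{-k_1\varepsilon\ell}$ on $\{H=-\varepsilon'\}$. By Step 1, $|u|\preceq e^{k_0\varepsilon'\ell}$ on $\{H=\varepsilon'\}$. The maximum principle on the annulus between these curves gives

$$N\preceq e^{(k_0\varepsilon'-k_1\varepsilon)\ell/2},$$

which contradicts $N=1$. □

## 5. Stability of the slope

To prove Theorem 3.2 we need a functional that nearly annihilates all bounded translates of $f$, yet responds with a fixed sign to a change of scale. We take it from the problem of predicting a stationary process that is observed with noise on an interval. The positivity argument is a classical one for orthogonal polynomials and for Krein's continuous analogue of them [see Dym and McKean (1976)].

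LEMMA 5.1. *Assume* (A1) *with $U\ne0$. Let $\rho>0$, $t=e^{-\ell}$ and $I=[-B-2,B+2]$. There are signed measures $q$ on $I$ such that, with $w=(f_t-f)*q/t$,*

$$\|q\|\preceq e^{\rho\ell},\qquad\sup_I|f*q|\preceq e^{-\rho\ell},\qquad\sup_{\mathbf R}|w|\preceq1,\qquad1\preceq\inf_{|s|\le B+1}w(s).$$

PROOF. Put $B'=B+2$ and $\eta=e^{-2\rho\ell}$. Let $\nu_0$ have mass $1/2$ at each of $\pm B'$. Among the measures $\nu=\nu_0+z(s)\,ds$ with $z\in L_2(I)$, choose the one that minimizes

$$\frac1{2\pi}\int|\hat\nu|^2\varphi\,d\tau+\eta\|z\|_2^2.$$

It is unique, and hence even. With $R=f*\nu$, the normal equation is $R+\eta z=0$ on $I$.

As a competitor, let $-z$ consist of one-sided kernels of order $p$, mass $1/2$ and width $r$ at the two endpoints. Its criterion is at most $C_p(r^{2p}+\eta/r)$. Taking $r=\eta^{1/(2p)}$ and $p$ large shows that the minimum is $\preceq\eta$. Using (T1), we get

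$$\|z\|_2\preceq1,\qquad\int\hat\nu^2\varphi\preceq\eta,\qquad\|R\|_{C^2(I)}\preceq\eta.\tag{5.1}$$

For $a>0$, let $E_a(s)=e^{-a|s|}/(2a)$, whose Fourier transform is $1/(\tau^2+a^2)$. By the normal equation, the measure

$$\Pi=R\,ds+\eta\nu=R\,1_{I^c}\,ds+\eta\nu_0$$

is carried by $\{|s|\ge B'\}$. On this set $E_a*\nu=\hat\nu(ia)E_a$. With $j(a)=\int E_a\,d\Pi$, we therefore have

$$\hat\nu(ia)\,j(a)=\int E_a*\nu\,d\Pi=\frac1{2\pi}\int\frac{\hat\nu^2(\varphi+\eta)}{\tau^2+a^2}\,d\tau>0.\tag{5.2}$$

So $\hat\nu(ia)$ never vanishes. Since $\hat\nu(ia)/\cosh(aB')\to1$ as $a\to\infty$, both $\hat\nu(ia)$ and $j(a)$ are positive for all $a>0$.

We next bound $j(a)$ from below, for $a$ in a compact subset of $(0,\infty)$. Because $\hat\nu(\tau)=\cos B'\tau+\hat z(\tau)$, we have $\int_0^T\hat\nu^2\ge1$ for $T=C(1+\|z\|_2^2)\preceq1$. Hence (5.2) gives $\eta\preceq\hat\nu(ia)j(a)$. By (5.1), (T1) and (T2), $\hat\nu(ia)\preceq\eta^{1/2}$. Thus

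$$\eta^{1/2}\preceq j(a).\tag{5.3}$$

The function $R_\psi$ with Fourier transform $\psi\varphi\hat\nu$ is

$$R_\psi=-\sigma^2R''+2\int(R-a^2E_a*R)\,U(da).$$

Let $|s|\le B+1$. The density $a^2E_a$ is symmetric with variance $2/a^2$, so Taylor's formula gives

$$|R(s)-a^2E_a*(R1_I)(s)|\le C(1\wedge a^{-2})\|R\|_{C^2(I)}.$$

Since $R$ is even,

$$E_a*(R1_{I^c})(s)=\cosh(as)\,\big(j(a)-\eta E_a(B')\big).$$

Also $a^2\cosh(as)E_a(B')\le ae^{-a}$, which is $U$-integrable. Consequently

$$-R_\psi(s)=2\int a^2\cosh(as)\,j(a)\,U(da)+O\big(\eta+\|R\|_{C^2(I)}\big).$$

The integrand is positive, and $U$ charges some compact subset of $(0,\infty)$. By (5.1) and (5.3), $\eta^{1/2}\preceq-R_\psi(s)$ uniformly in $|s|\le B+1$.

Put $q=\eta^{-1/2}\nu$. The first two claims follow from (5.1). By (2.1), (5.1) and the Cauchy–Schwarz inequality, $|w|\preceq1$ and $|w+\eta^{-1/2}R_\psi|\preceq t$ on $\mathbf R$. This gives the other two. □

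PROOF OF THEOREM 3.2. Write $\omega=\omega_b(A,B)$. If $b<\infty$, we rescale so that $b=\pi$.

*Lower bound for $S$.* Suppose that $S(t;A,B)\le t^{1/\omega+\varepsilon}$ along a sequence $t=e^{-\ell}\to0$, for some $\varepsilon>0$. Let $G,G_1$ attain the minimum, and put

$$\kappa=\frac{G-G_1}t,\qquad g=\frac{(f_t-f)*G_1}t,\qquad v=f*\kappa-g=\frac{(F*G-F_t*G_1)'}t.$$

Then $\|\kappa\|\le2e^\ell$. By (2.1), $g$ is uniformly bounded on closed substrips of $|y|<b$. By (T1),

$$\sup_{[-A,A]}|v|\preceq e^{-(1/\omega-1+\varepsilon)\ell}.\tag{5.4}$$

Let $b=\infty$, so that $\omega=1/2$. Applying (T2) to $tv$ extends (5.4) to $I$. Take $q$ from Lemma 5.1 with $\rho=1+\varepsilon/2$. Then

$$1\preceq\int w\,dG_1=\int g\,dq=\int f*q\,d\kappa-\int v\,dq\preceq e^{-\varepsilon\ell/2},$$

a contradiction.

Let $b=\pi$. Since $1/\omega-1=h(A,B)/h(B,A)$, Lemma 4.3 shows that $\kappa$ has growth order $k_0$ and $v$ has decay order $k_1$, where

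$$k_0=1/h(B,A),\qquad k_1=k_0+\varepsilon/h(A,B).$$

Choose $k\in(k_0,k_1)$, and take $q$ from Lemma 5.1 with $\rho=k\,h(B+2,B+2)$. Apply Lemma 4.3 to $q$, with the pair $(B+2,B+2)$ and with zero in place of $g$. It shows that $q$ has growth order $k$ and that $f*q$ has decay order $k$.

Lemma 4.2 now applies to both terms on the right of

$$\int w\,d(K_\Lambda*G_1)=\int K_\Lambda*g\,dq=\int K_\Lambda*f*q\,d\kappa-\int K_\Lambda*v\,dq.$$

So the left side is exponentially small in $\ell$ when $\Lambda$ is large. But the probability measure $K_\Lambda*G_1$ has mass at most $2e^{-\ell/(2\Lambda)}$ outside $[-B-1,B+1]$. By Lemma 5.1, the left side is therefore at least $e^{-o(\ell)}$. This is again a contradiction.

*Upper bound for $S$.* Let $G_1$ be uniform on $[-B,B]$. For a signed measure $\nu$ on $[-A,A]$ with $\|\nu\|\le1$, put

$$R(s)=\int F(\xi-s)\,d\nu(\xi),\qquad r(\nu)=\max_{|s|\le B}R(s)-\int R\,dG_1.$$

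By the Hahn–Banach theorem,

$$\min_G\sup_{[-A,A]}|F_t*G_1-F*G|=\sup_\nu\Big[\int(F_t-F)*G_1\,d\nu-r(\nu)\Big].\tag{5.5}$$

Use Fourier inversion, then (2.1) for $\tau\ge1$ and Frullani's identity $\int_0^\infty(\varphi(\tau)-\varphi(e^t\tau))\,d\tau/\tau=t$ for $\tau\le1$. This gives

$$\Big|\int(F_t-F)*G_1\,d\nu\Big|\le\frac1\pi\int_0^\infty\frac{\varphi(\tau)-\varphi(e^t\tau)}\tau\,|\hat\nu(\tau)|\,d\tau\le Ct\|\nu\|_*,$$

where $\|\nu\|_*=\sup_{|\tau|\le1}|\hat\nu|+\int|\tau|\varphi|\hat\nu|\,d\tau$.

Consider any sequence with $r(\nu)\le e^{-\ell}$. We claim that

$$\|\nu\|_*\preceq e^{-(1-\omega)\ell}.\tag{5.6}$$

Since $R'=-f*\nu$, applying (T1) to $\max R-R$ gives $\sup_{[-B,B]}|f*\nu|\preceq e^{-\ell}$.

If $b=\pi$, apply Lemma 4.3 to $e^{(1-\omega)\ell}\nu$, with $A$ and $B$ interchanged, $g=0$ and $k_0=k_1=1/(h(A,B)+h(B,A))$. Then (4.3) gives (5.6).

If $b=\infty$, then (T2) gives $\int|\hat\nu|^2\varphi=2\pi\int f*\nu\,d\nu\preceq e^{-\ell}$. Now (5.6) follows from (T1) and the Cauchy–Schwarz inequality.

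Since $\|\nu\|_*$ is bounded, (5.6) implies that for each small $\varepsilon>0$ we have $\|\nu\|_*\le C_\varepsilon r(\nu)^{1-\omega-\varepsilon}$ for all $\nu$. So (5.5) is at most

$$\sup_{r\ge0}\,(Ctr^{1-\omega-\varepsilon}-r)\le Ct^{1/(\omega+\varepsilon)}.\qquad\square$$

## 6. Examples

For finite $b$, the maximum principle shows that $\omega_b(A,B)$ increases strictly in $A$ and decreases strictly in $B$. Also $\omega_b(A,A)=1/2$. With known design, the rate is therefore polynomially faster than $n^{-1/4}$ exactly when $\theta_0>B$, that is, when the linear component has a wider range than is allowed for $m$. This threshold is the same for all links in (A1) with $b<\infty$.

EXAMPLE 1. For the logit link, $\varphi(\tau)=\prod_{j\ge1}(1+\tau^2/j^2)^{-1}$. So (A1) holds with $U$ the counting measure on the positive integers and $b=\pi$. With known design, the rate is about $n^{-0.33}$ for $(\theta_0,B)=(2,1)$, and about $n^{-0.17}$ for $(\theta_0,B)=(1,2)$.

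EXAMPLE 2. Student's law is a normal variance mixture with inverse gamma mixing law, and the latter is a generalized gamma convolution [Halgreen (1979)]. With $r$ degrees of freedom, $\varphi(\tau)$ is proportional to $|\tau|^{r/2}$ times the modified Bessel function of the second kind and order $r/2$ at $\sqrt r|\tau|$. So (A1) holds with $b=\sqrt r$. For $r=\pi^2$ the exponent equals that of the logit for all $\theta_0$ and $B$, although one link has polynomial tails and the other exponential tails.

For $1<\alpha<2$ we have $|\tau|^\alpha=c_\alpha\int_0^\infty\log(1+\tau^2/a^2)\,a^{\alpha-1}da$. So these stable links satisfy (A1) with $b=\infty$. With known design, their rate is $n^{-1/4+o(1)}$ for all $\theta_0$ and $B$.

Theorem 3.1 determines the exponent, but not the subpolynomial factors or a limit law. It does not cover asymmetric links or a discrete covariate $X$.

## 7. Rates of convergence for Example 3

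Let $F$ be the standard normal distribution function. Then $U=0$ and Lemma 5.1 is unavailable. We use instead the moment and quadrature arguments familiar from normal mixtures with unknown variance [Lindsay (1989); Wu and Yang (2020)].

THEOREM 7.1. *Assume* (A2) *and* (A3), *and put $r_n=\log\log(1/\delta_n)/\log(1/\delta_n)$. Along every admissible sequence, $\hat\theta_n-\theta_n=O_P(r_n)$. There is $c>0$ such that, for all estimators $T_n$, some admissible sequence with binary $Y$ has*

$$\liminf_{n\to\infty}P_n(|T_n-\theta_n|\ge cr_n)\ge\tfrac12.$$

PROOF. Here $F_t*G_1=F*G_2$, where $G_2=G_1*N(0,\varsigma^2)$ and $\varsigma^2=e^{2t}-1$.

Suppose that $t\le1$, that $G,G_1$ are supported in $[-B,B]$, and that $\Delta=F*(G_2-G)$ satisfies $|\Delta|\le\varepsilon$ on $[-A,A]$, with $\varepsilon$ small. The two-constants theorem gives $|\Delta|\le C\varepsilon^c$ on the unit disc. With $\mathrm{He}_j$ the monic Hermite polynomials,

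$$\Delta^{(j+1)}(0)=\int\mathrm{He}_j\,f\,d(G_2-G).$$

The coefficients of $s^{2k}$ in the Hermite basis are nonnegative and sum to at most $(2k)!$. By Cauchy's estimates,

$$\Big|\int s^{2k}f(s)\,d(G_2-G)(s)\Big|\le C(2k)!\,(2k+1)!\,\varepsilon^c\le1$$

for $k=\lfloor c'\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$ with $c'$ small.

We have $\int s^{2k}f\,dG\le B^{2k}$. Multiplying by $f$ a normal density with variance $\varsigma^2$ and mean in $[-B,B]$ gives a normal density with variance $1-e^{-2t}$, times a factor bounded away from zero. Hence

$$c\,k!\,(1-e^{-2t})^k\le\int s^{2k}f\,dG_2\le1+B^{2k},$$

so $t\le C/k$. Together with Lemma 3.3, this gives the upper bound.

For the lower bound, let $W_k$ have the $k$-point Gauss–Hermite distribution for $N(0,1)$, so that $|W_k|\le2\sqrt k$. Choose $t$ so that $\varsigma=B/(4\sqrt k)$. Let $G_1$ be uniform on $[-B/2,B/2]$, and let $G$ be its convolution with the law of $\varsigma W_k$. Then $G$ is supported in $[-B,B]$.

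Fourier inversion gives $\|F^{(2k)}\|_\infty\le2^{k-1}(k-1)!/\pi$. By the Gauss quadrature error formula,

$$\|F*G-F_t*G_1\|_\infty\le\varsigma^{2k}\frac{k!}{(2k)!}\|F^{(2k)}\|_\infty\le\Big(\frac{B^2}{16k}\Big)^k.$$

For $k=\lceil2/r_n\rceil$ this is $o(\delta_n)$, while $t$ is of exact order $r_n$. Lemma 3.4 completes the proof. □

## References

BONDESSON, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer, New York.

BONHOMME, S., JOCHMANS, K. and WEIDNER, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

BUTUCEA, C. and MATIAS, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11** 309–340.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

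DYM, H. and MCKEAN, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press, New York.

FOLLMANN, D. A. and LAMBERT, D. (1989). Generalizing logistic regression by nonparametric mixing. *J. Amer. Statist. Assoc.* **84** 295–300.

GAIL, M. H., WIEAND, S. and PIANTADOSI, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71** 431–444.

HALGREEN, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* **47** 13–17.

ISHWARAN, H. (1999). Information in semiparametric mixtures of exponential families. *Ann. Statist.* **27** 159–177.

JIN, J., MACKEY, L. and SYRGKANIS, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

LINDSAY, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17** 722–740.

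MAMMEN, E. and VAN DE GEER, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Ann. Statist.* **25** 1014–1035.

MCINTOSH, A. and QIAN, T. (1991). Convolution singular integral operators on Lipschitz curves. *Lecture Notes in Math.* **1494** 142–162. Springer, Berlin.

RICE, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4** 203–208.

ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

TAN, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

TCHETGEN TCHETGEN, E. J., ROBINS, J. M. and ROTNITZKY, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* **97** 171–180.

TREFETHEN, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60** 901–915.

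WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
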